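# GRADIENT PROJECTION BY FINITELY MANY SWEEPS FOR TAME CONSTRAINTS OF ARBITRARY RANK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tanabe proposed to evaluate his gradient projection system by Kaczmarz sweeps, which converge whatever the rank of the constraint Jacobian. If the rank is deficient, however, the resulting system may have no solution. We stop after $k$ sweeps, integrate, and only then let $k\to\infty$. The data are of class $C^2$, and the constraints are tame (for example, polynomial) with nonzero gradients. Nothing is assumed about the rank. On an open dense part of the feasible set, the trajectories converge over finite times to the intrinsic gradient flow. If each sweep is run forward and then backward, every limit curve is a gradient trajectory on a fixed stratification, singular points included. For the original one-way sweep this last statement fails, with three constraints of degree at most two and a $C^\infty$ objective. The convergence results hold for explicit Runge-Kutta methods when $k(\Delta t)^2\to0$, and for Euler's method this condition is sharp.

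## 1. Introduction

Tanabe [15] maximizes a function $f$ subject to $G(X)=0$ by following the projection $\Psi$ of $\nabla f$ onto the kernel of the Jacobian of $G$. His theory assumes that the Jacobian has full rank. His Theorem 13, taken from [14], computes $\Psi$ by sweeping repeatedly through the constraints, and he observes that it needs no such assumption. The algorithm can therefore be run where its theory does not apply. We ask what it computes there.

The system $dX/dt=\Psi(X)$ is no guide, since $\Psi$ need not be tangent to the feasible set. Nevertheless, for tame constraints, a large but finite number of sweeps finds the true tangent spaces on an open dense part of that set. With symmetric sweeps, the limit curves are gradient trajectories also on the singular strata, and they satisfy Tanabe's identity $df/dt=\|dX/dt\|^2$ (Theorem 4). The method makes no rank decision and never evaluates $G$ itself. In §§ 4 and 5 we show that the conclusions can fail if tameness, the symmetry of the sweep, or the bound on the stepsize is dropped.

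Later continuous and discrete projection methods, such as [16], [13] and [8], work with a right inverse of the Jacobian. We know of no earlier result identifying the trajectories of the truncated method without a rank condition. For a fixed linear system, the estimates of Proposition 1 are essentially known [1], [11], and so is the regularizing effect of stopping the sweeps early [6]. Our use of strata along curves follows [5]. Closest in method is Schechtman's study [12] of limits of gradients of tame families of functions, which applies to penalty functions. Our vector fields are not gradients and have no restoring term. We control them by a conservation law on the normal cone of the constraints, a construction borrowed from intersection theory [7, Chapter 5].

## 2. The Statement of the Problem

Let $\Omega\subset\mathbb R^n$ be open, let $G=(g_1,\dots,g_m)$ map $\Omega$ to $\mathbb R^m$, and put $V=G^{-1}(0)$. The Jacobian matrix of $G$ is denoted by $J$. Inequalities are included by means of squared slack variables, which are counted among the coordinates of $X$.

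**Assumption.** Unless the contrary is stated,

1) $f$ and the $g_i$ are of class $C^2$, and no $\nabla g_i$ vanishes in $\Omega$;
2) $G$ is *tame*, that is, definable in a fixed o-minimal structure on the real field [4].

Semialgebraic mappings are tame. So is the restriction to an open ball of a mapping analytic near the closed ball. The condition $\nabla g_i\ne0$ is needed for the sweeps to be defined. It can always be arranged by introducing one variable $w$ and using the equations $w=0$, $w+g_i=0$. The objective need not be tame.

Let $\zeta_i(X)$ be the orthogonal projection onto $\nabla g_i(X)^\perp$, and let $Z=\zeta_1\zeta_2\cdots\zeta_m$. We write $S$ for either the *forward sweep* $Z$ of [15] or the *symmetric sweep* $Z^tZ=\zeta_m\cdots\zeta_1\cdots\zeta_m$ of [2]. Our subject is the system

$$\dot X=\Psi_k(X),\qquad \Psi_k(X)\equiv S(X)^k\nabla f(X).\tag{1}$$

At each point, $\Psi_k$ tends to the projection $\Psi$ of $\nabla f$ onto $\ker J$ as $k\to\infty$.

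**Example 1.** Let $X=(w,x,y)$, $g_1=w$, $g_2=w+y^2$ and $f=x+y$. Then $V$ is the $x$-axis. The system $\dot X=\Psi(X)$ requires $\dot y=1$ where $y=0$, and $\dot y=0$ elsewhere. It has no absolutely continuous solution starting on $V$, since $y^2$ would be constant along such a solution. With the forward sweep, (1) reads

$$\dot w=0,\qquad \dot x=1,\qquad \dot y=(1+4y^2)^{-k}.$$

Its solutions starting on $V$ converge to the gradient flow of $f$ on $V$.

The following definition covers both exact and numerical solutions of (1). Fix real numbers $b_1,\dots,b_q$ with sum one. Let $X_k:[0,T]\to K$ be absolutely continuous curves in a compact set $K\subset\Omega$, indexed by a sequence of integers $k\to\infty$. They form an *approximating sequence* if, for some measurable $Y_{kj}$,

$$\dot X_k=\sum_j b_j\Psi_k(Y_{kj})\ \text{ a.e.},\qquad \sqrt k\,\sup_{t,j}\|Y_{kj}-X_k\|\to0,\qquad \sqrt k\,G(X_k(0))\to0.\tag{2}$$

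Solutions of (1) that start on $V$ and stay in $K$ satisfy (2). Since $\|\Psi_k\|\le\|\nabla f\|$, every approximating sequence has a uniformly convergent subsequence. Its limit is called a *limit curve*. The problem is to describe these curves.

## 3. Theoretical Bases

In the estimates, $C$ and $c$ denote positive constants independent of $k$. The first proposition does not use tameness.

**Proposition 1.** We have $S=I-J^tAJ$, where $A(X)$ is a $C^1$ matrix function with $A+A^t$ positive definite. For the symmetric sweep, $A$ is symmetric. Further, $\Psi_k=\nabla f-J^t\Lambda_k$ for some $\Lambda_k(X)\in\mathbb R^m$, and on each compact subset of $\Omega$,

$$\|\Lambda_k\|\le C\sqrt k,\qquad \|J^tAJ\Psi_k\|\le C/k,\qquad \|J\Psi_k\|\le C/\sqrt k.\tag{3}$$

*Proof.* Let $D$ be the diagonal of $JJ^t$, and let $U$ be its upper triangular part, diagonal included. Applying the projections in turn gives $Z\phi=\phi-J^tu$, where $Uu=J\phi$. The theorem of Pythagoras gives

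$$\|Z\phi\|^2=\|\phi\|^2-\langle Du,u\rangle .$$

Hence we may take $A=U^{-1}$ for the forward sweep and $A=(U^{-1})^tDU^{-1}$ for the symmetric one. Since $U+U^t=JJ^t+D$, both have positive definite symmetric part. In both cases, on a compact set and for all complex vectors $\phi$,

$$c\|J\phi\|^2\le\|\phi\|^2-\|S\phi\|^2.\tag{4}$$

Put $\Lambda_k=A\sum_{j<k}JS^j\nabla f$. By (4), the sum $\sum_j\|JS^j\nabla f\|^2$ is uniformly bounded. Schwarz's inequality gives the first estimate.

Next let $z=\langle S\phi,\phi\rangle$, where $\phi$ is a complex unit vector. By (4),

$$|1-z|\le C\|J\phi\|^2\le C(1-|z|),$$

so that $|(1-z)z^k|\le C/k$. Crouzeix's theorem [3] states that, for any matrix $S$ and polynomial $p$, the norm of $p(S)$ is at most $11.08$ times the maximum of $|p|$ over these numbers $z$. Thus $\|(I-S)S^k\|\le C/k$, which is the second estimate. The third follows from

$$c\|J\Psi_k\|^2\le\langle AJ\Psi_k,J\Psi_k\rangle=\langle J^tAJ\Psi_k,\Psi_k\rangle .\qquad\square$$

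By (3), a solution of (1) violates the constraints by $O(k^{-1/2})$ in finite time, while its multipliers are $O(k^{1/2})$. The product of these bounds does not tend to zero. For this reason we keep the magnified violation $\sqrt k\,G(X)$ as a second unknown.

Let $N(G)$ be the set of all limits in $\Omega\times\mathbb R^m$ of the form

$$(X,H)=\lim_i\,(X_i,\ G(X_i)/\varepsilon_i),\qquad \varepsilon_i>0,\quad\varepsilon_i\to0 .$$

This is the real normal cone of the constraints. It is tame, and $V\times\{0\}\subset N(G)\subset V\times\mathbb R^m$. A *limit normal* at $(X,H)$ is a limit, along such a sequence, of vectors

$$(-J(X_i)^tp_i/\varepsilon_i,\ p_i),\qquad p_i\in\mathbb R^m.\tag{5}$$

The vectors (5) are the normals to the graph of $G/\varepsilon_i$.

A *stratification* is a finite partition into tame $C^2$ submanifolds, called strata, such that the closure of each stratum is a union of strata. The tangent space at $\xi$ of the stratum through $\xi$ is denoted by $T_\xi$. We use two theorems of Loi. Given finitely many tame subsets of a Euclidean space, the space has a stratification in which each of them is a union of strata, and which has whichever of the following properties we choose.

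**(T)** (Thom's condition [9].) A given continuous tame function $\varphi$ is $C^2$ and of constant rank on each stratum. If points $\xi_i$ of a stratum $\Sigma$ tend to a point $\xi$ of a stratum $\Sigma'$, then every limit of the spaces $\ker d_{\xi_i}(\varphi|\Sigma)$ contains $\ker d_\xi(\varphi|\Sigma')$.

**(V)** (Verdier's condition [10].) Each point $\xi_0$ has a neighbourhood in which

$$\operatorname{dist}(v,T_{\xi'})\le C\|\xi-\xi'\|\,\|v\|$$

for all $\xi$ in the stratum of $\xi_0$, all $v\in T_\xi$ and all $\xi'$.

We also note that a Lipschitz curve $\xi(t)$ satisfies $\dot\xi(t)\in T_{\xi(t)}$ for almost all $t$. Indeed, this holds at each time of differentiability which is not isolated in the inverse image of its stratum, and the isolated times are countable.

**Proposition 2.** The set $N(G)$ has a stratification satisfying (V), in which $V\times\{0\}$ is a union of strata, and such that every limit normal $(a,p)$ at a point $(X,H)$ satisfies

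$$(a,p)\perp T_{(X,H)},\qquad \langle p,H\rangle=0.\tag{6}$$

*Proof.* Apply (T) to the function $\varphi(X,H,\varepsilon)=\varepsilon$ and to the sets $N(G)\times\{0\}$ and

$$W=\{(X,H,\varepsilon);\ X\in\Omega,\ \varepsilon>0,\ G(X)=\varepsilon H\}.$$

If $\Sigma\subset W$ is a stratum, every vector in $\ker d(\varphi|\Sigma)$ has the form $(v,Jv/\varepsilon,0)$. It is therefore orthogonal to the vectors (5). Along a subsequence, the points of $W$ that define a limit normal lie in one stratum, and their kernels converge. Since $\varphi$ vanishes on $N(G)\times\{0\}$, condition (T) gives the first relation in (6).

This relation survives any refinement of the strata. Refine them so that (V) holds and $V\times\{0\}$ is a union of strata.

Finally, replace $\varepsilon_i$ by $\varepsilon_i/\tau$, where $\tau>0$. This shows that $(\tau a,p)$ is a limit normal at $(X,\tau H)$. For almost all $\tau$, the velocity $(0,H)$ of the ray $\tau\mapsto(X,\tau H)$ is tangent to the stratum. The first relation, applied at such a point, gives the second. $\square$

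We fix this stratification, which depends on $G$ alone. It induces a stratification of $V$. For $X\in V$, let $\operatorname{grad}f(X)$ be the projection of $\nabla f(X)$ onto the tangent space $T_X$ of its stratum. Consider the system

$$\dot X=\operatorname{grad}f(X).\tag{7}$$

A solution is a locally Lipschitz curve in $V$ satisfying (7) almost everywhere. Every solution satisfies

$$df(X(t))/dt=\|\dot X(t)\|^2\quad\text{a.e.}\tag{8}$$

Let $V^\circ$ be the set of points near which $V$ coincides with a single stratum. It is open and dense in $V$, because the strata are locally closed and finite in number. On the manifold $V^\circ$, the system (7) is the ordinary Riemannian gradient system of $f$, and its solutions there are unique.

**Proposition 3.** Let $X_k$ be an approximating sequence, and put $H_k=\sqrt k\,G(X_k)$. The curves $(X_k,H_k)$ have a common Lipschitz constant for large $k$. Any uniform limit $(X,H)$ of a subsequence lies in $N(G)$ and has $H(0)=0$. Further, there are functions $\lambda(t)$ and $\beta(t)$ such that, almost everywhere,

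$$(\dot X-\nabla f(X),\ \lambda)\perp T_{(X,H)},\tag{9}$$

$$(\beta,\ A(X)\dot H)\perp T_{(X,H)},\tag{10}$$

$$\langle A(X)\dot H,\ H\rangle=0.\tag{11}$$

*Proof.* Since $J$ is locally Lipschitz, (2) gives

$$\dot H_k=\sum_jb_j\sqrt k\,(J\Psi_k)(Y_{kj})+o(1)\tag{12}$$

uniformly in $t$. The right side is bounded by (3). The first two assertions follow. By (2), the points $(Y_{kj},\sqrt k\,G(Y_{kj}))$ also tend uniformly to $(X,H)$.

At these points take $\varepsilon=k^{-1/2}$ in (5), first with $p=\Lambda_k/\sqrt k$ and then with $p=\sqrt k\,AJ\Psi_k$. We obtain the normals

$$n_{kj}=(\Psi_k-\nabla f,\ \Lambda_k/\sqrt k),\qquad n'_{kj}=(-kJ^tAJ\Psi_k,\ \sqrt k\,AJ\Psi_k),$$

evaluated at $Y_{kj}(t)$. Both are bounded by (3). For each $t$, their cluster points are limit normals at $(X(t),H(t))$.

Let $P(t)$ be the orthogonal projection onto $T_{(X(t),H(t))}$. It is measurable in $t$. By (6), the quantities $Pn_{kj}$, $Pn'_{kj}$ and $\langle n'_{kj},(0,H)\rangle$ tend to zero pointwise, hence in $L^2[0,T]$.

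Pass to weak limits in $L^2$ of $\sum_jb_jn_{kj}$ and $\sum_jb_jn'_{kj}$. By (2) and (12), these limits have the forms $(\dot X-\nabla f(X),\lambda)$ and $(\beta,A(X)\dot H)$. This proves (9)–(11). $\square$

We can now state the main result.

**Theorem 4.** Under the Assumption, every limit curve $X(t)$ lies in $V$. Moreover:

1) If the sweep is symmetric, or if $m\le2$, then $X(t)$ solves (7) on $[0,T]$.
2) For the forward sweep, $X(t)$ solves (7) on every initial interval $[0,T')$ during which it stays in $V^\circ$.

On these intervals (8) holds, and $G(X_k(t))=o(k^{-1/2})$ along the subsequence defining the curve.

*Proof.* Let $(X,H)$ be any limit as in Proposition 3 whose first component is the given curve. Then $X(t)\in V$. It suffices to show that $H=0$ on the interval in question. For then $T_{(X,0)}=T_X\times\{0\}$, and (9) says that $\dot X-\nabla f\perp T_X$. Together with $\dot X\in T_X$, this is (7).

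1) For the symmetric sweep, put $E=\langle A(X)H,H\rangle$. By (11) and the symmetry of $A$,

$$|\dot E|=\Big|\Big\langle\frac{dA(X(t))}{dt}H,\ H\Big\rangle\Big|\le CE .$$

Since $E(0)=0$, Gronwall's inequality gives $H=0$.

For the forward sweep, $\Psi_k\perp\nabla g_1$, so the first component of $H$ vanishes by (12). This settles $m=1$. If $m=2$, then (11) and $A_{22}>0$ show that the square of the second component is constant, hence zero.

2) Suppose $H(t_0)=0$ for some $t_0<T'$. We show that $H$ vanishes near $t_0$. The closed set of zeros of $H$ is then also open in $[0,T')$, which proves the claim.

Near $X(t_0)$ the set $V$ is a single stratum. Hence $T_{(X,H)}\subset T_X\times\mathbb R^m$ for $t$ near $t_0$. Apply (V) with $\xi=(X,0)$ and $\xi'=(X,H)$. For $v\in T_X$, the projection of $(v,0)$ onto $T_{(X,H)}$ has the form

$$(v+L_1v,\ L_2v),\qquad \|L_1\|+\|L_2\|\le C\|H\|,$$

where $L_1$ maps $T_X$ to itself. For $t$ near $t_0$ we have $\|L_1\|\le1/2$. Put $u=L_2(I+L_1)^{-1}\dot X$. Then $(\dot X,u)\in T_{(X,H)}$ and $\|u\|\le C\|H\|$.

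Almost everywhere $(\dot X,\dot H)$ belongs to the same space, and so does $(0,\dot H-u)$. By (10),

$$c\|\dot H\|^2\le\langle A\dot H,\dot H\rangle=\langle A\dot H,u\rangle\le C\|\dot H\|\,\|H\| .$$

Thus $\|\dot H\|\le C\|H\|$, and $H$ vanishes near $t_0$. $\square$

The next corollary extends the existence and ascent statements of [15, Theorem 4], and the approach to critical points in [15, Theorem 5], to constraints of arbitrary rank.

**Corollary 5.** Let $V$ be compact and the sweep symmetric. Let $X_k$ be the solution of (1) from $X^0\in V$. Every subsequence has a further subsequence which converges, uniformly on bounded intervals, to a solution $X$ of (7) on $[0,\infty)$. Along it,

$$\Psi_k(X_k(\cdot))\to\operatorname{grad}f(X(\cdot))\quad\text{in }L^2[0,T]\text{ for every }T .$$

Further, $\operatorname{grad}f=0$ on the positive limit set of $X$.

*Proof.* Let $K\subset\Omega$ be a compact neighbourhood of $V$. While $X_k$ stays in $K$, we have $\|G(X_k(t))\|\le Ct/\sqrt k$. Hence, for fixed $T$ and large $k$, the solution cannot reach $\partial K$ by time $T$. Theorem 4 and a diagonal argument give $X$.

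Since $S$ is symmetric with spectrum in $[0,1]$, we have $\|\Psi_k\|^2\le\langle\nabla f,\Psi_k\rangle$. By (8),

$$\limsup_k\int_0^T\|\dot X_k\|^2dt\le f(X(T))-f(X^0)=\int_0^T\|\dot X\|^2dt .$$

The weak convergence of the velocities is therefore strong.

By (8) again, $\int_0^\infty\|\dot X\|^2dt<\infty$. Let $X(t_i)\to\bar X$ with $t_i\to\infty$. We can choose $t_i'\in[t_i,t_i+1]$ such that $\operatorname{grad}f(X(t_i'))\to0$, and Schwarz's inequality gives $X(t_i')\to\bar X$. By (V), every $v\in T_{\bar X}$ is a limit of vectors in $T_{X(t_i')}$. Hence $\langle\nabla f(\bar X),v\rangle=0$. $\square$

## 4. Computational Algorithm

Apply to (1) any explicit Runge-Kutta method whose weights $b_j$ have sum one. The Runge-Kutta-Merson method of [15] is an example. Start at $X^0\in V$, use stepsizes at most $\Delta_k$, and make no correction toward $V$. Let $X_k(t)$ be the polygon through the computed points. The next theorem also holds for the exact solutions of (1).

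**Theorem 6.** Let $k\to\infty$ and $k\Delta_k^2\to0$.

1) Suppose that (7) has a solution from $X^0$ which stays in $V^\circ$ on $[0,T]$. For either sweep, the polygons converge to it uniformly on $[0,T]$.
2) Suppose that $V$ is compact and the sweep is symmetric. For every $T$, each subsequence of the polygons has a further subsequence converging uniformly on $[0,T]$ to a solution of (7).

*Proof.* Let $K\subset\Omega$ be a compact neighbourhood of the given solution in case 1), and of $V$ in case 2). Let $T_k$ be the first time at which $X_k$ meets $\partial K$, or $T$ if it does not meet it earlier. Since $\|\Psi_k\|\le\|\nabla f\|$, the polygons have a common Lipschitz constant up to $T_k$. For the same reason, the stage points of each step lie within $C\Delta_k$ of the corresponding part of the polygon.

Pass to a subsequence with $T_k\to T^*>0$. On each $[0,T']$ with $T'<T^*$, the polygons satisfy (2), with the stage points as $Y_{kj}$. Their limit curves lie in $V$. In case 1), they coincide with the given solution, by Theorem 4 and uniqueness in $V^\circ$.

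In either case, the common Lipschitz constant now keeps $X_k(T_k)$ away from $\partial K$. Thus $T_k=T$ for large $k$, and Theorem 4 applies on $[0,T]$. $\square$

For a given stepsize, the hypothesis bounds the number of sweeps from above. The following proposition shows that additional sweeps can indeed spoil the result.

**Proposition 7.** On $\Omega=\{(x,y);\ |x|<1\}$, take $f=x$ and the two constraints $g=y-x^2$ and $(1+x)g$. Order them so that the projection belonging to $g$ acts last in the sweep. Use Euler's method with constant stepsize $\Delta_k\to0$, and suppose that $k\Delta_k^2\ge c>0$. Then the polygons do not converge uniformly to the gradient flow of $f$ on the parabola $V$, for any $X^0\in V$ and any interval $[0,T]$ with $T>0$.

*Proof.* Suppose that they do. Each step is tangent to a level curve of $g$, so the iterates $X^i=(x^i,y^i)$ satisfy

$$|g(X^i)|=\sum_{j<i}(x^{j+1}-x^j)^2\ge(x^i-x^0)^2/i .$$

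Along the gradient flow, $x$ increases strictly. Hence $|g(X^i)|\ge c\Delta_k$ for $T/2\le i\Delta_k\le T$ and large $k$.

The determinant of the two constraint gradients is $\pm g$. Their angle $\vartheta$ therefore satisfies $k\sin^2\vartheta\ge c$ at these iterates. Since the $\zeta_j$ are projections onto lines,

$$\|\Psi_k\|\le|\cos\vartheta|^k\max_j\|\zeta_j\nabla f\|\le e^{-c/2}\max_j\|\zeta_j\nabla f\| .$$

On $V$, both vectors $\zeta_j\nabla f$ equal the nonzero gradient of $f|V$. On $[T/2,T]$ the limit thus moves at most $e^{-c/2}$ times as fast as the gradient flow, a contradiction. $\square$

## 5. Examples

We first show that exceptional strata cannot be avoided, even when $V$ is a straight line.

**Example 2.** Let $g_1=w$, $g_2=w+y(3x^2+y^2)$ and $f=x+y$. Then $V$ is the $x$-axis. At points of the plane $x=y$, all three gradients lie in that plane, which meets $V$ only at the origin. The solutions of (1) from the origin therefore converge to a constant curve. Any method whose steps are linear combinations of these gradients is confined to the same plane.

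Next we show that tameness cannot be replaced by smoothness.

**Example 3.** Choose $\chi\in C^\infty$, supported in $(-1,1)$, with $\sum_j\chi(s-j)^2=1$. Let $u_j\in\mathbb C^2$ be $(1,0)$ for even $j$ and $(0,1)$ for odd $j$. For $|y|<1/4$ define

$$h(x,y)=e^{-1/|y|}\sum_j\chi(|y|^{-1}-j)\,e^{\mathrm ij^3x}u_j,\qquad h(x,0)=0 .$$

This is a $C^\infty$ mapping into $\mathbb C^2=\mathbb R^4$, and

$$\|h\|=e^{-1/|y|},\qquad h_x\perp h_y,\qquad \|h_x\|\ge c|y|^{-3}e^{-1/|y|},\qquad \|h_y\|\le Cy^{-2}e^{-1/|y|}.$$

Take $f=x+y$ and the constraints $w$, $w+h_1,\dots,w+h_4$. Again $V$ is the $x$-axis.

Consider the solution of (1) from any point of $V$, for either sweep, on a fixed interval. By (3), $w$ and $y$ tend uniformly to zero, and

$$|\dot y-1|\le C_1\sqrt k\,y^{-2}e^{-1/|y|},\qquad |\dot x|\,\|h_x\|\le\|\dot h\|\le C/\sqrt k .$$

Define $y_k\to0$ by $C_1\sqrt k\,y_k^{-2}e^{-1/y_k}=1/2$. The first inequality gives $y(t)\ge y_k$ for $t\ge2y_k$. The second then gives $|\dot x|\le Cy_k$. Thus the solutions from every feasible point converge to a constant curve, although $f|V$ has no critical point.

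Finally we show that part 1) of Theorem 4 fails for the forward sweep when $m=3$. Since $A$ is not symmetric, (11) allows $H$ to grow while it turns. We make the trajectory leave a singular stratum along a spiral.

**Example 4.** Let $X=(w,x,y,z)\in\mathbb R^5$, where $x=x_1+\mathrm ix_2$ and $\mathbb C$ carries its real inner product. Put

$$g_1=w,\qquad g_2=w+yx_1,\qquad g_3=w+y(x_1+\sqrt3\,x_2)/2 .$$

Then $V=\{w=0,\ yx=0\}$. Let $a(z)=e^{-1/z}$ and $\gamma(z)=a(z)^{1+\mathrm i\sqrt3}$ for $z>0$, and let both vanish for $z\le0$. For $\eta>0$ define the $C^\infty$ function

$$f=z+\langle\gamma'(z),x\rangle+\eta\,a'(z)\,y .$$

**Theorem 8.** In Example 4, let $\eta$ be sufficiently small and use the forward sweep. There is $T>0$ such that the solutions of (1) from the origin form an approximating sequence on $[0,T]$, and each of their limit curves satisfies

$$df(X(t))/dt>\|\dot X(t)\|^2\quad\text{for almost all }t\in[0,T].$$

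Hence no limit curve solves (7), whatever stratification of $V$ is used.

*Proof.* The constants in the $O$-terms below are independent of $k$ and $\eta$.

*The reduced system.* Put $h=yx\in\mathbb C$ and $\rho=(|x|^2+y^2)^{1/2}$. Let $B$ be the Jacobian of $h$ with respect to $(x,y)$. Then $(g_2,g_3)=(w,w)+Lh$, where $L$ has the rows $(1,0)$ and $(1/2,\sqrt3/2)$.

The sweep preserves the hyperplane $w=0$ and leaves the $z$-component unchanged. By the proof of Proposition 1, on this hyperplane it acts on the $(x,y)$-components as

$$Z=I-B^tQB,\qquad Q=L^t\begin{pmatrix}1&-1\\0&1\end{pmatrix}L+O(\rho^2)=\nu+O(\rho^2).$$

Here $\nu$ denotes multiplication by the complex number $(3+\mathrm i\sqrt3)/4$.

Thus $w=0$ along the solution, and $\dot z=1+O(\rho)$. Taking $a$ as the independent variable, we have

$$\frac{d(x,y)}{da}=\frac{Z^k\phi}{\dot z},\qquad \phi=\Big(\frac{d\gamma}{da},\ \eta\Big)=\Big((1+\mathrm i\sqrt3)\frac\gamma a,\ \eta\Big),\qquad\|\phi\|\le3 .$$

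For small $\eta$ it follows that $\rho\le6a$ and $\dot z=1+O(\eta)$ on $0<a\le\eta$. This range includes the times $0<t\le T\equiv1/(2\log(1/\eta))$, and there $t/2\le z\le2t$.

Put $\mu=\min(a,k^{-1/2})$. We claim that throughout this range

$$x=\gamma+O(\eta a),\qquad \tfrac13\eta\mu\le y\le\tfrac32\eta\mu .\tag{13}$$

For fixed $k$ and $a\to0$, we have $x=\gamma+o(a)$ and $y=\eta a+o(a)$. By continuity, it suffices to prove (13) on any initial interval on which

$$|x-\gamma|\le\sqrt\eta\,a,\qquad |y|\le2\eta\mu .\tag{14}$$

*The powers of the sweep.* Write $x=r\omega$ with $r=|x|$, and put $\delta=y/\rho=O(\eta)$. The vectors

$$E_0=(x,-y)/\rho,\qquad E_1=(y\omega,r)/\rho,\qquad E_2=(\mathrm i\omega,0)$$

are orthonormal. Their images under $B$ are $0$, $\rho\omega$ and $\mathrm iy\omega$. In the basis $E_1,E_2$, the restriction of $B^tQB$ has the matrix

$$\rho^2\begin{pmatrix}Q_{11}&\delta Q_{12}\\ \delta Q_{21}&\delta^2Q_{22}\end{pmatrix},$$

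where the entries of $Q$ refer to the basis $\omega,\mathrm i\omega$. Both $Q_{11}$ and $\det Q$ equal $3/4+O(\eta)$. The eigenvalues are therefore

$$\lambda_1=(\tfrac34+O(\eta))\rho^2,\qquad \lambda_2=(1+O(\eta))y^2 .$$

Let $\Pi$ be the spectral projection for $\lambda_2$, extended by $\Pi E_0=0$. Then $\Pi=E_2E_2^t+O(|\delta|)$. With $p_j=(1-\lambda_j)^k$,

$$Z^k=E_0E_0^t+p_1(I-E_0E_0^t-\Pi)+p_2\Pi .\tag{15}$$

Now $\langle\phi,E_1\rangle=O(\eta)$, and $1-p_2\le k\lambda_2=O(\eta^2)$ by (14). Hence $Z^k\phi=\phi+O(\eta)$. Integration gives the first part of (13).

*The size of $y$.* By (15),

$$BZ^k\phi=p_1B\phi+R,\qquad R=(p_2-p_1)B\Pi\phi=O(|y|).$$

Moreover,

$$\rho\langle QB\Pi\phi,\omega\rangle=\langle B^tQB\Pi\phi,E_1\rangle=\lambda_2\langle\Pi\phi,E_1\rangle=O(y^2|\delta|).$$

Since $Q=\nu+O(a^2)$, it follows that

$$\langle\nu R,\omega\rangle=O(|y|^3/a^2+|y|a^2).$$

On the other hand, $\nu(1+\mathrm i\sqrt3)=\mathrm i\sqrt3$ and $\gamma/a=\omega+O(\eta)$. Therefore

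$$\langle\nu B\phi,\omega\rangle=\sqrt3\,y\langle\mathrm i\gamma/a,\omega\rangle+\tfrac34\eta r=\tfrac34\eta r(1+O(\eta)).$$

Let $\theta=\sqrt3\log a+O(\eta)$ be the continuous argument of $x$, and put

$$F=yr\,e^{-\theta/\sqrt3}=(1+O(\eta))y .$$

Differentiating $h=yre^{\mathrm i\theta}$ and using the last two estimates, we obtain

$$\frac{dF}{da}=\frac43e^{-\theta/\sqrt3}\Big\langle\nu\frac{dh}{da},\omega\Big\rangle=(1+O(\eta))\,\eta p_1+O(|y|^3/a^3+|y|a).$$

By (14), the integral of the last term from $0$ to $a$ is $O(\eta^3\mu)$. Also $e^{-ka^2}\le p_1\le e^{-ka^2/2}$, so the integral of $p_1$ lies between $e^{-1}\mu$ and $\sqrt{\pi/2}\,\mu$. Since $F\to0$ as $a\to0$, the second part of (13) follows for small $\eta$.

*The limit.* Fix $t\in(0,T]$ and let $k\to\infty$. By (13), $y$, $\delta$ and $p_1$ tend to zero, while

$$e^{-3\eta^2}\le p_2\le e^{-\eta^2/10}$$

for large $k$. Take weak limits in (15). Every limit curve has $w=y=0$, $\dot z=\partial f/\partial z$, and

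$$\dot x=\langle\gamma',\omega\rangle\,\omega+p(t)\langle\gamma',\mathrm i\omega\rangle\,\mathrm i\omega,$$

where $p(t)$ obeys the same bounds as $p_2$ almost everywhere. Since $\langle\gamma',\mathrm i\omega\rangle=(\sqrt3+O(\eta))a'(z)>0$, we conclude that

$$df/dt-\|\dot X\|^2=p(1-p)\langle\gamma',\mathrm i\omega\rangle^2>0 .\qquad\square$$

For $t>0$ these limit curves lie in a part of $V$ which is a flat three-dimensional space. The constraint violation acquired at the singular point vanishes in the limit, yet it continues to slow the motion. By Theorem 4, adding the backward half of each sweep removes this effect.

## 6. Concluding Remark

For tame constraints with nonzero gradients, the rank assumption can be dispensed with if the integration is done before the number of sweeps tends to infinity. Symmetric sweeps and the condition $k(\Delta t)^2\to0$ then yield limit curves which solve (7) on the whole feasible set. The convergence is over bounded time intervals, and we give no rate. Outside $V^\circ$ the system (7) may have several solutions, and we have not determined which of them occur as limits. We also do not know whether the failure in Theorem 8 can occur with an analytic objective.
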